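\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage{times,amsmath,amsfonts,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\BlackBox}{\rule{1.5ex}{1.5ex}}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\BlackBox\\[2mm]}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\Ber}{Ber}
\DeclareMathOperator{\Var}{Var}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On the Price of End-to-end Training in the Regime of Rare Failures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many examples semantic supervision can save when a system must be certified to fail extremely rarely, and the end-to-end learner is given the same prior knowledge as the modular one. Suppose that the sensors are independent given the scene, that no scene is rare, and that at most $K$ scenes call for the same output. We prove that if some method certifies some system from $m$ annotated examples, then $O(m^{4K-1})$ end-to-end examples suffice to find and certify an almost equally reliable system, however small the failure probability is. For fixed $K$, the hidden factor is polynomial in the size of the problem. We also prove that $\Omega(m^{4K-6})$ examples can be necessary. The gap becomes exponential if $K$ grows, or if independence is only approximate.
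\end{abstract}

\section{Introduction}

A system that may fail once in a billion trials cannot be validated by counting its failures in a million trials \cite{BF}. Shalev-Shwartz and Shashua \cite{SS} drew from this an argument for \emph{semantic abstraction}, the decomposition of a system into modules that are supervised separately. If a failure requires several approximately independent modules to err together, we can estimate each error rate and multiply. This certifies a failure probability $\epsilon$ from far fewer than $1/\epsilon$ examples, whereas end-to-end validation, they argued, needs order of $1/\epsilon$.

In that comparison the modular approach has two advantages: it sees semantic annotations, and it is the only one allowed to assume independence. Take a car that must decide whether to brake, using a camera, a radar and a lidar. The sensors are dependent, since fog or an unusual vehicle affects all of them. A classical model for such common causes \cite{EL} is that they become independent once we condition on the \emph{scene}, say the weather and the type of obstacle. An annotator reports the scene, so the modular engineer can multiply error rates within each scene. The end-to-end learner sees only the readings and the desired command. If both believe the same model, how much is the annotation worth?

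We answer this question for arbitrary systems and losses. The answer is governed by the number $K$ of scenes that share a desired output: in the worst case, $m$ annotated examples are worth
\[
m^{4K-\Theta(1)}
\]
end-to-end examples. The upper bound (Theorem~\ref{thm:upper}) holds for each distribution separately, against a competitor who receives the best system for free and may use any sound validation method. It does not involve $\epsilon$, and for fixed $K$ it is polynomial in the number of sensors and in the number of bits per reading. An exponential gap is therefore impossible for bounded $K$. The lower bound (Theorem~\ref{thm:lower}) holds for every training algorithm, even one that need not certify its output, and gives an exponential gap when $K$ grows. Finally, if both sides assume only the approximate independence of \cite{SS}, the gap is exponential in the number of sensors already for $K=2$ (Theorem~\ref{thm:approx}).

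Several lines of work are related. Intermediate and end-to-end supervision have been compared for autoregressive models \cite{HMM,DMM}, where the reduction of \cite{DMM} costs a factor proportional to $1/\epsilon$. Dughmi and Pour \cite{DP} also compete with the best certifiable error, in a different model and with an additive slack. Mixtures of product distributions can be learned in statistical distance \cite{FOS,CM} and admit uniform laws of large numbers \cite{HMS}, but additive guarantees are informative here only at accuracy $\epsilon$. Their parameters can be identified over small alphabets when the components are separated \cite{GJMRS}. In our problem the alphabets are exponentially large and the scenes need not be identifiable at all.

The proofs borrow several ideas. The norm we use is built from the conditional expectations of Kim and Vu \cite{KV}, and our grid averages are product-form estimators \cite{KCJ}. Lemmas~\ref{lem:isolated} and~\ref{lem:key} are inspired by the result of Lovitz and Petrov \cite{LP} that minimally dependent product tensors differ in few factors. Comparing mixtures by moments of order $O(K)$ is standard (see \cite{CM,GJMRS}). Clustering at several scales and lower bounds by moment matching appear in Heinrich and Kahn \cite{HK}. Their rate for one-dimensional mixtures corresponds to a price of $m^{2K-1}$ for missing labels, so rare failures double the leading term of the exponent.

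\section{Main Results}

The input is $x=(x_1,\ldots,x_T)\in X=X_1\times\cdots\times X_T$, where $x_t$ is the reading of sensor $t$ and $|X_t|\le 2^n$ for some $n\ge1$. A system is a map $f$ from $X$ to a finite set $Y$. When the desired output is $y$, it suffers a known loss $\ell(x,y,f(x))\in[0,1]$. Both approaches know the numbers $K$ and $\alpha$ in the following model.

\begin{definition}[world]
A world $D$ consists of a set of scenes $s=(y_s,k_s)\in Y\times[K]$, probabilities $\pi_s\ge\alpha$ that sum to $1$, and a product distribution $P^s$ on $X$ for each scene. We draw $s\sim\pi$ and then $x\sim P^s$. A semantic example is $(x,s)$ and an end-to-end example is $(x,y_s)$. The failure probability of $f$ is $L_D(f)=\E[\ell(x,y_s,f(x))]$.
\end{definition}

Without a lower bound on $\pi_s$, an unseen scene of probability $2\epsilon$ could defeat either approach. The next definition is our benchmark for semantic abstraction.

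\begin{definition}[certifiable]
A system $f$ is $(\epsilon,m)$-certifiable in $D$ if some procedure, given $m$ semantic examples, accepts with probability at least $2/3$ in $D$, and with probability at most $1/3$ in every world $D'$ with $L_{D'}(f)>\epsilon$.
\end{definition}

The procedure may be randomized and may be tailored to $f$, $\epsilon$ and $D$. Multiplying the estimated error rates of single-sensor modules within each scene is one such procedure. The examples spent on training $f$ are not counted.

We begin with the upper bound. Fix $m\ge1$ and an accuracy $\gamma\in(0,1]$, and set
\[
\Lambda=4mT,\quad \lambda=\frac{\gamma}{4^{K+3}K},\quad \beta=\frac{\lambda}{T},\quad N=\Big\lceil\frac{\Lambda T}{\beta}\Big\rceil,\quad \Gamma=\frac{2K}{\lambda},\quad
\rho_0=\frac{\beta}{\Lambda}(3\Gamma)^{-4K^2},\quad \xi=\lambda\alpha\rho_0^{2K-1}.
\]
We write $P(F)$ for the integral of a function $F:X\to[0,1]$ with respect to a (possibly signed) measure $P$. For $S\subseteq[T]$ and $a\in X_S=\prod_{t\in S}X_t$, let $|a|=|S|$, and let $F_a(x)$ be the value of $F$ after $x_S$ is overwritten by $a$. For a product distribution $P$ define
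\[
\|F\|_P=\max_{S\subseteq[T],\ a\in X_S}\ \Lambda^{-|a|}\,P(F_a)~.
\]
Thus an adversary may fix any sensors, at a cost of a factor $\Lambda$ for each. Directly from the definition,
\begin{equation}\label{eq:norm}
P(F)\le\|F\|_P \qquad\text{and}\qquad \|F_a\|_P\le\Lambda^{|a|}\|F\|_P~.
\end{equation}
Put $F^{f,y}(x)=\ell(x,y,f(x))$. The following lemma is all we will use about the semantic approach.

\begin{lemma}\label{lem:cert}
If $f$ is $(\epsilon,m)$-certifiable in $D$, then $L_D(f)\le\sum_s\pi_s\|F^{f,y_s}\|_{P^s}\le\epsilon$.
\end{lemma}
\begin{proof}
The first inequality follows from \eqref{eq:norm}. For each scene $s$ choose $S$ and $a$ that attain $\|F^{f,y_s}\|_{P^s}$, and modify $P^s$ so that each sensor $t\in S$ is independently overwritten by $a_t$ with probability $1/\Lambda$. This gives a world $D'$ with $L_{D'}(f)\ge\sum_s\pi_s\|F^{f,y_s}\|_{P^s}$. The laws of $m$ semantic examples from $D$ and from $D'$ are within total variation $mT/\Lambda=1/4$. Hence the procedure accepts in $D'$ with probability greater than $1/3$, and so $L_{D'}(f)\le\epsilon$.
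\end{proof}

The same proof applies if semantic examples also carry an arbitrary annotation $v_t$ of each sensor, with worlds ranging over all laws in which the pairs $(x_t,v_t)$ are independent given the scene. Our upper bound therefore covers such annotations too.

It remains to estimate $L_D(f)$ from end-to-end examples, with an error that is small \emph{relative to} the sum in Lemma~\ref{lem:cert}. The system need not have modules, so we extract substitutes for them from its loss.

\begin{definition}[probes and tests]
Let $E\subseteq[T]$. A grid outside $E$ is a list of $N$ elements of $X_t$, possibly with repetitions, for each $t\notin E$. For $z\in X_E$, let $\hat\psi(z)$ be the average of $F(z,\cdot)$ over the $N^{T-|E|}$ points of the grid. An $E$-probe of $F$ is an event $\{x:\hat\psi(x_E)>u\}$, for some grid and some real $u$. A test of $F$ is an intersection of at most $2K$ probes of $F$, with arbitrary sets $E$.
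\end{definition}

For each $E$ there are at most $2^{nN(T-|E|)}$ grids, each giving at most $2^{n|E|}+1$ events. So there are at most $2^{3nNT}$ probes, among them $X$ itself, and at most $2^{6KnNT}$ tests. If $a\in X_S$, then an $E$-probe of $F_a$ is an $(E\setminus S)$-probe of $F$, as we see by using the list $a_t,\ldots,a_t$ for each $t\in S$. In particular, every test of $F_a$ is a test of $F$.

Although there are few probes, they approximate every conditional failure probability multiplicatively, under every product distribution.

\begin{lemma}\label{lem:probe}
Let $P$ be a product distribution, $E\subseteq[T]$, $B=\Lambda^{|E|}\|F\|_P$, and $\psi(z)=P(F_z)$ for $z\in X_E$. There is a nonnegative combination $G$ of indicators of $E$-probes of $F$, with coefficients summing to $2B$, such that for all $x$,
\[
(1-\beta)\,\psi(x_E)\le G(x)\le\psi(x_E)~.
\]
\end{lemma}
\begin{proof}
We have $\psi\le B$, so we may assume $B>0$. Draw all entries of the grid independently, those of list $t$ from the marginal $P_t$. Then $\E\hat\psi(z)=\psi(z)$. To bound $\E\hat\psi(z)^2$, pick two grid points by independent uniform indices, and let $S$ be the set of coordinates in which the indices coincide. A given $S$ has probability at most $N^{-|S|}$. Conditionally on $S$, the expected product of the two values of $F$ is
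\[
\E_{a\sim P_S}\big[P(F_{(z,a)})^2\big]\le B\Lambda^{|S|}\psi(z)~,
\]
and for $S=\emptyset$ it equals $\psi(z)^2$. Therefore
\[
\Var\hat\psi(z)\le B\psi(z)\big((1+\Lambda/N)^T-1\big)\le2\beta B\psi(z)~.
\]
Since $(\hat\psi-2B)_+\le(\hat\psi-\psi-B)_+\le(\hat\psi-\psi)^2/(4B)$, we get $\E(\hat\psi(z)-2B)_+\le\beta\psi(z)$. Hence
\[
G(x)=\E\min\{\hat\psi(x_E),2B\}=\E\int_0^{2B}1[\hat\psi(x_E)>u]\,du
\]
has the required properties.
\end{proof}

For product distributions $P,Q$, let $d_t(P,Q)$ be the maximum of $|P(A)-Q(A)|$ over the $\{t\}$-probes $A$ of $F$. This is a pseudometric, and it depends only on the marginals $P_t$ and $Q_t$.

\begin{lemma}\label{lem:hybrid}
If $d_t(P,Q)\le\beta/\Lambda$ for every $t$, then $|Q(F)-P(F)|\le8\lambda\|F\|_P$.
\end{lemma}
\begin{proof}
Suppose first that $P$ and $Q$ differ in a single coordinate $t$. Fix $a\in X_S$ and put $u=\Lambda^{|a|}\|F\|_P$. We claim that
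\begin{equation}\label{eq:step}
|Q(F_a)-P(F_a)|\le4\beta u~.
\end{equation}
If $t\in S$ the left side is zero. Otherwise apply Lemma~\ref{lem:probe} to $F_a$, $P$ and $E=\{t\}$. We have $P(\psi)=P(F_a)\le u$ and $Q(\psi)=Q(F_a)$. By \eqref{eq:norm}, $B\le\Lambda u$, so $|Q(G)-P(G)|\le2B\beta/\Lambda\le2\beta u$. It follows that
\[
(1-\beta)P(\psi)-2\beta u\ \le\ Q(\psi)\ \le\ \frac{P(\psi)+2\beta u}{1-\beta}~,
\]
which gives \eqref{eq:step} because $\beta\le1/4$. In particular, $|Q(F)-P(F)|\le4\beta\|F\|_P$ and $\|F\|_Q\le(1+4\beta)\|F\|_P$.

In the general case, replace the marginals one at a time. The total change is at most $((1+4\beta)^T-1)\|F\|_P\le8\lambda\|F\|_P$.
\end{proof}

We now compare two mixtures, which together have $r\le2K$ components. We cannot match their components, since one distribution may have very different decompositions. Instead we look for groups of components that nearly agree outside a few sensors, and that can be told apart from each remaining component by a separate sensor.

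\begin{definition}[isolated set]
Let $d_1,\ldots,d_T$ be pseudometrics on $[r]$. A nonempty set $C\subseteq[r]$ is $\rho$-isolated if there are $E\subseteq[T]$ and distinct coordinates $t_j\notin E$, one for each $j\notin C$, such that
\begin{enumerate}
\item[(i)] $|E|\le|C|-1$;
\item[(ii)] $d_t(i,k)\le\rho$ for all $i,k\in C$ and $t\notin E$;
\item[(iii)] $d_{t_j}(i,j)>\Gamma\rho$ for all $i\in C$ and $j\notin C$.
\end{enumerate}
\end{definition}

By (i), at most $r-1$ sensors appear in $E$ or among the $t_j$. This count will determine the exponent of $m$.

\begin{lemma}\label{lem:isolated}
If $r\le2K$, there is $\rho\in[\rho_0,\beta/\Lambda]$ such that every $i\in[r]$ belongs to a $\rho$-isolated set. Moreover, a nonempty intersection of $\rho$-isolated sets is $\rho$-isolated.
\end{lemma}
\begin{proof}
For integers $l\ge0$ put $\tau_l=\rho_0(3\Gamma)^l$ and
\[
E_{i,l}(C)=\{t: d_t(i,j)>\tau_l\text{ for some }j\in C\},\qquad
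b_i(l)=\max_{C\ni i}\big(|C|-1-|E_{i,l}(C)|\big)~.
\]
Each $b_i$ is nondecreasing and takes values in $\{0,\ldots,r-1\}$. So there is $l\le r(r-1)$ with $b_i(l+1)=b_i(l)$ for all $i$. Let $\rho=2\tau_l$, which lies in $[\rho_0,\beta/\Lambda]$ because $l+1\le4K^2$.

Fix $i$, let $C$ attain $b_i(l)$, and let $E=E_{i,l}(C)$. Then (i) holds since $b_i(l)\ge0$, and (ii) holds by the triangle inequality. Join $j\notin C$ to $t\notin E$ when $d_t(i,j)>\tau_{l+1}$. If $J\subseteq[r]\setminus C$ has neighborhood $V$ in this bipartite graph, then $E_{i,l+1}(C\cup J)\subseteq E\cup V$, and so
\[
b_i(l+1)\ge b_i(l)+|J|-|V|~.
\]
Thus $|V|\ge|J|$, and Hall's theorem gives distinct neighbors $t_j$. For $k\in C$ we have $d_{t_j}(k,j)>\tau_{l+1}-\tau_l\ge\Gamma\rho$, which is (iii).

Now let $C,C'$ be intersecting $\rho$-isolated sets, with witnesses $(E,t_j)$ and $(E',t'_j)$. For $j\in C\setminus C'$ we have $t'_j\in E\setminus E'$, by (iii) for $C'$ and (ii) for $C$. As a witness for $C\cap C'$ take $E\cap E'$, with the coordinate $t_j$ for $j\notin C$ and $t'_j$ for $j\in C\setminus C'$. These coordinates are distinct and lie outside $E\cap E'$. Properties (ii) and (iii) are inherited, and $|E\cap E'|\le|E|-|C\setminus C'|\le|C\cap C'|-1$.
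\end{proof}

The next lemma is the main step. It turns additive agreement on tests into relative agreement on $F$, no matter how small the expectation of $F$ is.

\begin{lemma}\label{lem:key}
Let $\Delta=\sum_{j=1}^r w_jR^j$, where $r\le2K$, the $R^j$ are product distributions, and $|w_j|\ge\alpha$. If $|\Delta(A)|\le\xi$ for every test $A$ of $F$, then
\[
|\Delta(F)|\le\frac{\gamma}{4K}\sum_{j=1}^r|w_j|\,\|F\|_{R^j}~.
\]
\end{lemma}
\begin{proof}
Write $\theta_j=\|F\|_{R^j}$ and $W=\sum_j|w_j|\theta_j$. Take $\rho$ from Lemma~\ref{lem:isolated} for the pseudometrics $d_t(i,j)=d_t(R^i,R^j)$. We will show that every $\rho$-isolated set $C$ satisfies
\begin{equation}\label{eq:cluster}
\Big|\sum_{k\in C}w_kR^k(F)\Big|\le16\lambda W~.
\end{equation}
This suffices. Indeed, $[r]$ is a union of $r$ isolated sets whose nonempty intersections are isolated, so inclusion-exclusion gives $|\Delta(F)|\le4^K\cdot16\lambda W=\gamma W/(4K)$.

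Fix $C$, its witness $(E,t_j)$, and some $i\in C$. For each $j\notin C$ choose a $\{t_j\}$-probe $A_j$ with $|R^i(A_j)-R^j(A_j)|>\Gamma\rho$, and define
\[
h_j=\frac{1_{A_j}-R^j(A_j)}{R^i(A_j)-R^j(A_j)}~,\qquad h=\prod_{j\notin C}h_j~.
\]
Then $R^j(h_j)=0$, while $|R^k(h_j)-1|\le1/\Gamma$ for $k\in C$, by (ii). Let $\psi$ and $G$ be given by Lemma~\ref{lem:probe} for $F$, $R^i$ and $E$. The functions $G$ and $h_j$ depend on disjoint sets of sensors, so $R^k(Gh)=R^k(G)\prod_{j\notin C}R^k(h_j)$ for every $k$. In particular,
\begin{equation}\label{eq:out}
R^k(Gh)=0\qquad\text{for }k\notin C~.
\end{equation}

Let $k\in C$. Then $R^k(\psi)=Q(F)$, where $Q$ is the product distribution that agrees with $R^k$ on $E$ and with $R^i$ elsewhere. By (ii) and Lemma~\ref{lem:hybrid}, $|R^k(\psi)-R^k(F)|\le8\lambda\theta_k$. Hence $R^k(G)\le R^k(\psi)\le2\theta_k$ and $|R^k(G)-R^k(\psi)|\le2\lambda\theta_k$. Also $|R^k(h)-1|\le(1+1/\Gamma)^{2K}-1\le2\lambda$. Together these give
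\begin{equation}\label{eq:in}
|R^k(Gh)-R^k(F)|\le14\lambda\theta_k\qquad\text{for }k\in C~.
\end{equation}

Finally, expand $Gh$ as a linear combination of indicators. Each of them is an intersection of at most $1+r-|C|\le2K$ probes, that is, a test. Since $\Lambda\le1/\rho$, $\Gamma\ge2$ and $|E|+r-|C|\le2K-1$, the absolute values of the coefficients sum to at most
\[
2\Lambda^{|E|}\theta_i\Big(\frac{2}{\Gamma\rho}\Big)^{r-|C|}\le2\theta_i\,\rho_0^{-(2K-1)}~.
\]
Therefore $|\Delta(Gh)|\le2\lambda\alpha\theta_i\le2\lambda W$. With \eqref{eq:out} and \eqref{eq:in}, this proves \eqref{eq:cluster}.
\end{proof}

We can now state and prove the main theorem.

\begin{theorem}\label{thm:upper}
Let $\F$ be a finite class of systems, $m\ge1$, $\gamma\in(0,1]$ and $\delta\in(0,1)$. There is a learner that uses
\[
M\ \le\ (2^K/\gamma)^{O(K^3)}\ \frac{(mT^2)^{4K-2}}{\alpha^2}\,\Big(mnT^4+\log\frac{|\F|}{\alpha\delta}\Big)
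\]
end-to-end examples and outputs a number $U(f)$ for each $f\in\F$, with the following guarantee. In every world $D$, with probability at least $1-\delta$, for all $f\in\F$ and all $\epsilon\ge0$:
\begin{enumerate}
\item[(a)] $L_D(f)\le U(f)$;
\item[(b)] if $f$ is $(\epsilon,m)$-certifiable in $D$, then $U(f)\le(1+\gamma)\epsilon$.
\end{enumerate}
In particular, if some system in $\F$ is $(\epsilon,m)$-certifiable, a minimizer $\hat f$ of $U$ satisfies $L_D(\hat f)\le U(\hat f)\le(1+\gamma)\epsilon$.
\end{theorem}
\begin{proof}
Call a world \emph{consistent} if, for every $f\in\F$, every $y\in Y$ and every test $A$ of $F^{f,y}$, the probability it gives to $A\times\{y\}$ is within $\xi/2$ of the empirical frequency. Let $U(f)$ be the supremum of $L_{D'}(f)$ over consistent worlds $D'$, or $1$ if there are none.

At most $1/\alpha$ outputs occur in $D$. By Hoeffding's inequality and a union bound, $D$ is consistent with probability at least $1-\delta$ when
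\[
M=\Big\lceil\frac{2}{\xi^2}\log\frac{2^{6KnNT+1}|\F|}{\alpha\delta}\Big\rceil~.
\]
Substituting $N=O(mT^3/\lambda)$ and $1/\rho_0=(4mT^2/\lambda)(3\Gamma)^{4K^2}$ gives the stated bound on $M$. Assume from now on that $D$ is consistent. Then (a) holds.

For (b), fix a consistent $D'$, a system $f$ and an output $y$, and let $F=F^{f,y}$. Let $\mu=\sum_{s:y_s=y}\pi_sP^s$ and $\Theta=\sum_{s:y_s=y}\pi_s\|F\|_{P^s}$, and define $\mu'$ and $\Theta'$ in the same way from $D'$. Put $W=\Theta+\Theta'$. The measures $\mu$ and $\mu'$ differ by at most $\xi$ on every test of $F$, and hence on every test of every $F_a$. Lemma~\ref{lem:key} applied to $F_a$, together with \eqref{eq:norm}, gives
\begin{equation}\label{eq:all}
|\mu(F_a)-\mu'(F_a)|\le\frac{\gamma}{4K}\Lambda^{|a|}W\qquad\text{for every }a~.
\end{equation}
We use this first to control $\Theta'$. Take a component $\pi'P'$ of $\mu'$, and let $a$ attain $\|F\|_{P'}$. Then
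\[
\pi'\|F\|_{P'}\le\Lambda^{-|a|}\mu'(F_a)\le\Lambda^{-|a|}\mu(F_a)+\frac{W}{4K}\le\Theta+\frac{W}{4K}~.
\]
Summing over the at most $K$ components yields $W\le(K+1)\Theta+W/4$, so $W\le4K\Theta$. Now \eqref{eq:all} with the empty assignment gives $|\mu(F)-\mu'(F)|\le\gamma\Theta$. Summing over $y$,
\[
|L_D(f)-L_{D'}(f)|\le\gamma\sum_s\pi_s\|F^{f,y_s}\|_{P^s}~,
\]
and (b) follows from Lemma~\ref{lem:cert}.
\end{proof}

The learner uses nothing about the internal structure of the systems. For example, $\F$ may be the set of all networks whose weights fit in a given number of bits, and $\log|\F|$ is then at most that number. If $K$, $\alpha$ and $\gamma$ are fixed, $n$ and $\log|\F|$ are polynomial in $T$, and a modular argument certifies $\epsilon=2^{-T}$ from polynomially many examples, then polynomially many end-to-end examples certify $(1+\gamma)2^{-T}$.

We turn to lower bounds. Both of them use the following \emph{fallback problem}. Here $X=\{0,1\}^T$, and $x_t=1$ means that channel $t$ is down. The output matters only when all channels are down, and then the system must choose the correct one of two fallback maneuvers. That is, with $\one=(1,\ldots,1)$,
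\[
Y=\{\pm1\},\qquad \ell(x,y,\hat y)=1[x=\one\text{ and }\hat y\ne y]~.
\]
The failure probability of a system depends only on $f(\one)$, so the class of the two constant systems is as good as the class of all systems.

Adapting the definition of \cite{SS}, we define a \emph{$c$-approximate world} by replacing the independence of each $P^s$ with the condition
\[
P^s(x_t=v\mid x_1,\ldots,x_{t-1})\le c\,P^s(x_t=v)
\]
for all $t$, all $v$ and all histories of positive probability. For $c=1$ this is an ordinary world. On the semantic side we only need the product bound of \cite{SS}, applied in each scene. Write $u_{s,t}=P^s(x_t=1)$.

\begin{lemma}\label{lem:semantic}
Let $c\ge1$ and $p\in(0,1)$. From $O(T^2\log(2KT)/(\alpha p))$ semantic examples of the fallback problem one can compute numbers $V(+1),V(-1)$ such that the following holds, in every $c$-approximate world, with probability at least $0.9$. For every $f$ we have $L_D(f)\le V(f(\one))$. Furthermore, if $u_{s,t}\ge p$ for all $t$ and all scenes with $y_s\ne\hat y$, then
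\[
V(\hat y)\le2c^T\max_{s:y_s\ne\hat y}\ \prod_{t=1}^Tu_{s,t}~.
\]
\end{lemma}
\begin{proof}
Let $\eta=1/(8T)$ and $m_0=\lceil3\log(80KT)/(\eta^2p)\rceil$, and draw $\lceil2m_0/\alpha\rceil$ examples. By Chernoff's bound, each of the at most $2K$ scenes appears at least $m_0$ times, except with probability $2Ke^{-m_0/4}\le0.05$. Let $\hat u_{s,t}$ be the frequency of $x_t=1$ in the first $m_0$ appearances of $s$. By Bernstein's inequality, $|\hat u_{s,t}-u_{s,t}|\le\eta(u_{s,t}+p)$ for all $s,t$, except with probability $4KTe^{-m_0\eta^2p/3}\le0.05$.

On these events, $\bar u_{s,t}=(\hat u_{s,t}+\eta p)/(1-\eta)$ is at least $u_{s,t}$, and it is at most $u_{s,t}(1+3\eta)/(1-\eta)$ when $u_{s,t}\ge p$. Let $V(\hat y)=c^T\max_{s:y_s\ne\hat y}\prod_t\bar u_{s,t}$, where an empty maximum is $0$. The claims follow from $P^s(\one)\le c^T\prod_tu_{s,t}$ and $((1+3\eta)/(1-\eta))^T\le\frac87e^{3/8}<2$.
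\end{proof}

The \emph{semantic learner} outputs the constant system that minimizes $V$, with that value of $V$ as its certificate. Accepting $f$ when $V(f(\one))\le\epsilon$ is a sound procedure in the sense of our benchmark, so the next theorem is directly comparable with Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:lower}
Let $K\ge2$, $q=2K-3$, $T=18q^3$, $\alpha=1/(4q)$ and $0<p\le1/(2T)$. There are two worlds for the fallback problem and an $\epsilon>0$ with the following properties. In both worlds, with probability at least $0.9$, the semantic learner outputs a system with certificate at most $\epsilon$ from $m=O(K^7\log K/p)$ examples. Any end-to-end learner that, in both worlds, outputs with probability at least $2/3$ a system of failure probability at most $2\epsilon$ needs
\[
M\ \ge\ \max\Big\{\frac{(Tp)^{-(2K-3)}}{3}\ ,\ \frac{(Tp)^{-(4K-6)}}{36\cdot2^T}\Big\}
\]
examples.
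\end{theorem}
\begin{proof}
Let $Z=\cos(2\pi j/q)$ with $j$ uniform in $\{0,\ldots,q-1\}$. Since $q$ is odd, $Z$ takes $(q+1)/2=K-1$ values, each with probability at least $1/q$. The largest is $1$ and the smallest is $-\cos(\pi/q)$. For odd $l<q$, the function $\cos^l$ contains only odd frequencies of absolute value less than $q$, so $\E Z^l=0$. Thus $Z$ and $-Z$ have the same moments of all orders less than $q$.

Let $b=T/3=6q^3$. For $\sigma\in\{\pm1\}$ define
\[
\nu_\sigma=\E_Z\big[\Ber(p(2+\sigma Z))^{\otimes b}\big],\qquad
R=\Ber(1/2)^{\otimes b}\otimes\Ber(p)^{\otimes2b},\qquad
\mu_\sigma=\tfrac12R+\tfrac12\,\nu_\sigma\otimes\Ber(\sqrt p)^{\otimes2b}.
\]
The component $R$ contributes few failures, and its role is to mask the others. In the world $D_\sigma$ the output $y$ is uniform and $x\sim\mu_{\sigma y}$. Its scenes are the $K$ product components of each mixture, and each has probability at least $\alpha$.

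Let $\epsilon=2(2+\cos(\pi/q))^bp^{2b}$. All marginals $u_{s,t}$ are at least $p$, and every component of $\mu_{-}$ gives the point $\one$ probability at most $\epsilon/2$. So in $D_\sigma$, Lemma~\ref{lem:semantic} with $c=1$ gives $V(\sigma)\le\epsilon$, which is the first claim.

If $f(\one)=-\sigma$, the scene with $y=\sigma$ and $Z=1$ shows that $L_{D_\sigma}(f)\ge3^bp^{2b}/(4q)$. Using $1-\cos(\pi/q)\ge2/q^2$,
\[
\frac{L_{D_\sigma}(f)}{\epsilon}\ge\frac1{8q}\Big(1-\frac{2}{3q^2}\Big)^{-b}\ge\frac{e^{4q}}{8q}>2~.
\]
A successful learner therefore identifies $\sigma$ with probability at least $2/3$. This requires the two laws of $M$ end-to-end examples to be at total variation distance at least $1/3$.

Write $\Ber(p(2+\sigma Z))=\Ber(2p)+\sigma Zp\,(\delta_1-\delta_0)$, where $\delta_v$ is the point mass at $v$, and expand the product. The terms of order less than $q$ cancel in $\nu_+-\nu_-$, so
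\[
\|\nu_+-\nu_-\|_1\le2\sum_{l\ge q}\binom bl(2p)^l\le4(Tp)^q~.
\]
The total variation distance for one example is $\frac14\|\nu_+-\nu_-\|_1\le(Tp)^q$, which gives the first bound on $M$. For the second, we use $\mu_\pm\ge R/2$. The $\chi^2$-divergence for one example is at most
\[
\sum_x\frac{(\mu_+(x)-\mu_-(x))^2}{R(x)/2}
\le\frac12\cdot2^b\,\|\nu_+-\nu_-\|_1^2\,\Big(1+\frac{(1-\sqrt p)^2}{1-p}\Big)^{2b}
\le8\cdot2^T(Tp)^{2q}~.
\]
This also bounds the Kullback--Leibler divergence, so Pinsker's inequality gives $1/9\le4M\,2^T(Tp)^{2q}$.
\end{proof}

For fixed $K$ and $p\to0$, the second bound reads $M=\Omega(m^{4K-6})$, while Theorem~\ref{thm:upper} gives $O(m^{4K-1})$. For $p=1/T^2$ and growing $K$, the quantities $m$, $T$ and $1/\alpha$ are all polynomial in $K$, while the first bound gives $M\ge K^{\Omega(K)}$.

Our last result shows that the independence assumption in Theorem~\ref{thm:upper} cannot be relaxed to $c$-approximate independence, however close the constant $c>1$ is to $1$.

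\begin{theorem}\label{thm:approx}
Let $K=2$, $\alpha=1/4$, $1<c\le1.1$, let $T\ge10$ be even, and let $0<p\le(1-1/c)/(2T)$. Put $\epsilon=2(cp)^T$. There are two $c$-approximate worlds for the fallback problem in which, with probability at least $0.9$, the semantic learner outputs a system with certificate at most $\epsilon$ from $O(T^2\log T/p)$ examples. Any end-to-end learner that, in both worlds, outputs with probability at least $2/3$ a system of failure probability at most $2\epsilon$ needs $M\ge p^{-T/2}/3\ge1/(3\sqrt\epsilon)$ examples.
\end{theorem}
\begin{proof}
Let $\mu_-=\Ber(p)^{\otimes T}$. Let $\mu_+$ be the same, except that when the first $T/2$ coordinates all equal $1$, the others are drawn independently from $\Ber(2p)$. In $D_\sigma$ the output $y$ is uniform and $x\sim\mu_{\sigma y}$. We treat $\mu_-$ as one scene, and split $\mu_+$ into two equally likely scenes: the point mass $\delta_{\mathbf 0}$ and $P=2\mu_+-\delta_{\mathbf 0}$. The latter is a distribution because $\mu_+(\mathbf 0)=(1-p)^T\ge1/2$.

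Only $P$ fails to be a product, so we check the condition for it. Its marginals satisfy $2p\le P(x_t=1)\le4p$. After a nonzero history, $P$ has the same conditional law as $\mu_+$, so $x_t=1$ has probability at most $2p$. After an all-zero history this probability is
\[
\frac{2p(1-p)^{t-1}}{2(1-p)^{t-1}-1}\le\frac{2p}{1-2pT}\le2cp~.
\]
For the value $0$, we have $c\,P(x_t=0)\ge c(1-4p)\ge1$. Hence both worlds are $c$-approximate.

In $D_\sigma$, Lemma~\ref{lem:semantic} gives $V(\sigma)\le\epsilon$. A system with $f(\one)=-\sigma$ has failure probability $2^{T/2}p^T/2=(\sqrt2/c)^T\epsilon/4>2\epsilon$, so a successful learner identifies $\sigma$. The two laws of one end-to-end example are within total variation $p^{T/2}$, and therefore $Mp^{T/2}\ge1/3$.
\end{proof}

For fixed $c$ and the largest allowed $p$, this is $O(T^3\log T)$ semantic examples against $T^{\Omega(T)}$ end-to-end examples.

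In conclusion, when the sensors are independent given the scene, the worst-case price of giving up semantic supervision is polynomial, with an exponent between $4K-6$ and $4K-1$, regardless of how rare the failures are. An exponential gap of the kind proposed in \cite{SS} does arise between equally informed learners when there are many hidden scenes, or when independence within a scene is only approximate. We have not determined the additive constant in the exponent. Our upper bound also concerns examples only, and the learner that attains it is not computationally efficient.

\end{document}
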